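\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}_\Lambda}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf HOW MANY SAMPLES REVEAL THE PREFERRED BASIS\\ OF A RANDOM MATRIX ENSEMBLE?}

\vspace{1cm}
{\bf Abstract}
\end{center}

\noindent In the Moshe--Neuberger--Shapiro ensemble a hermitian matrix tends to commute with a hidden unitary matrix $U$, with coupling $b=q/(1-q)^2$. We consider $m$ samples sharing one $U$, with $m$ and $b$ fixed as the dimension grows. They can be told from GUE matrices with vanishing error if $mq^2\ge1$, and $U$ can be partly recovered if $mq^2>1$. For $b$ below an absolute constant, both tasks are proved impossible when $mq^2<1$, so that detection takes exactly $\lceil q^{-2}\rceil$ samples. For arbitrary $b$, impossibility is proved when $mq<1$.

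\vspace{1cm}

A $U(N)$ invariant ensemble of random matrices singles out no basis, but it can be a mixture of ensembles each of which does. Moshe, Neuberger and Shapiro$^{[1]}$ (MNS) built such a mixture by coupling a hermitian matrix $H$ to a unitary matrix $U$ and averaging over $U$. The eigenvalues of $H$ behave as free fermions at finite temperature, and their local and mesoscopic statistics are now known rigorously$^{[2]}$. MNS also compared the preference for the eigenbasis of $U$ to spontaneous symmetry breaking. That comparison has been pursued for invariant ensembles, and the meaning of a preferred basis is still under discussion$^{[3]}$.

These works concern a single matrix. In spin glasses, order in a random direction is exposed by comparing replicas$^{[4]}$. This suggests a question which, as far as we know, has not been asked. Suppose that $U$ is drawn once and $m$ matrices are drawn with that same $U$. How large must $m$ be before one can see that a basis is preferred, and learn something about it?

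Sharp thresholds of this kind are known for a hidden partition of a random graph, where they are given in several cases by the Kesten--Stigum bound$^{[5]}$. There the unknown has of order $N$ parameters. Here it has $N^2$, as many as a sample has entries. Such problems of extensive rank have been approached by the replica method$^{[6]}$, and algorithms based on approximate commutants find a common block structure when the noise is small$^{[7]}$. Neither gives a threshold for the present problem.

We find the exact threshold at small $b$. The main difficulty is the lower bound. The second moment of the likelihood ratio is an induced QCD integral over two unitary matrices, whose action contains Wilson loops of all shapes. Such integrals have been evaluated at large $N$ by factorizing the loops$^{[8]}$. What we need is a proof that no distant configuration takes over before the first loop becomes unstable. We obtain it, after a truncation, from a sharp bound on the one-link integral and from loop equations.

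The joint weight of Ref.~[1] is
\begin{equation}
e^{-\Tr H^2-b\Tr([U,H][U,H]^\dagger)}\,dH\,dU ,\qquad b=\frac{q}{(1-q)^2},\quad 0<q<1,
\end{equation}
with $dU$ the Haar measure. Rescale $H$ so that $\sqrt{1+4b}\,\Tr H^2$ becomes $\frac N2\Tr H^2$, and give the hermitian matrices the scalar product $(X,Y)=N\Tr XY$. A GUE matrix is then a standard gaussian vector. We write $\tr=N^{-1}\Tr$, and $\Sp$ for the trace of an operator acting on matrices. The operator $AX=UXU^\dagger$ is orthogonal and $\Sp A=|\Tr U|^2$. Since
\[
1+b(2-A-A^{-1})=(1-qA)(1-qA^{-1})/(1-q)^2,
\]
the matrix $H$ is, at fixed $U$, gaussian with covariance $\sum_{n\in\mathbb Z}q^{|n|}A^n$. The law of $U$ is Gaudin's gas$^{[1,9]}$, with density
\begin{equation}\label{g}
g(U)=\frac{\prod_{j=1}^N(1-q^j)}{\det(1-qA)},\qquad
\frac1{\det(1-qA)}=\exp\sum_{n\ge1}\frac{q^n}{n}|\Tr U^n|^2 .
\end{equation}
The normalization follows from Cauchy's identity for Schur functions.

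Draw $U$ from $g$, and then $m$ independent samples at this $U$. We also allow observation noise: each sample is multiplied by $\sqrt\lambda$, where $0<\lambda\le1$, and an independent GUE matrix times $\sqrt{1-\lambda}$ is added. The observed matrices $H_1,\dots,H_m$ have, at fixed $U$, covariance
\begin{equation}
\Gamma=1+K,\qquad K=\lambda\sum_{n\ne0}q^{|n|}A^n .
\end{equation}
For $\lambda=1$ each of them is an MNS matrix. Let $P$ be their law, $Q$ the law of $m$ independent GUE matrices, and $L=dP/dQ$. Throughout, $m,q,\lambda$ are fixed, $N\to\infty$, and
\begin{equation}
s=\lambda q,\qquad \gamma=ms^2 .
\end{equation}
We say that {\it detection is possible} if the total variation distance between $P$ and $Q$ tends to one. This is excluded if $P$ and $Q$ are {\it mutually contiguous}, that is, if the same sequences of events have vanishing probability under both.

For words $w$ in the letters $1,\dots,m$ define the noncommutative Chebyshev polynomials by $W_\emptyset=1$, $W_i=H_i$, $W_{ijw}=H_iW_{jw}-\delta_{ij}W_w$. Reversing $w$ gives the adjoint. Hence
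\begin{equation}
T(X)=\sum_{|w|=k}W_wXW_w^\dagger
\end{equation}
is a self-adjoint operator on the complex $N\times N$ matrices, with norm $\|X\|_2^2=\tr XX^\dagger$. It is computed from the data alone.

\medskip
\noindent{\bf Theorem 1.} {\it If $\gamma\ge1$, detection is possible. If $\gamma>1$, let $0<\epsilon<1$, fix $k$ with $(k+1)^2<\epsilon\gamma^{k/2}$, and let $\Pi$ project on the eigenvectors of $T$ with eigenvalue above $\epsilon(ms)^k$. Then the rank of $\Pi$ is bounded in probability and, with probability tending to one,}
\begin{equation}\label{overlap}
\|\Pi U\|_2^2\ge(1-\epsilon)^2(1-1/\gamma).
\end{equation}

\noindent Thus a fixed fraction of $U$ is located in finitely many of the $N^2$ directions. A random unit vector in the range of $\Pi$ has an overlap with $U$ which does not vanish with $N$.

For the converse, let $\phi$ be Euler's function and put
\begin{equation}
v_k=1+\frac{2s^k}{1-q^k},\qquad n_k=\frac1k\sum_{d|k}\phi(d)\,m^{k/d}.
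\end{equation}
The integer $n_k$ counts the words of length $k$ up to rotation.

\medskip
\noindent{\bf Theorem 2.} {\it There is an absolute constant $q_0>0$ with the following property. Assume either (a) $\gamma<1$ and $q\le q_0$, or (b) $mq<1$. Then $P$ and $Q$ are mutually contiguous. Moreover $\tr YU^n\to0$ in probability for each fixed $n\ne0$ and any matrix $Y$ computed from the data with $\|Y\|_2\le1$. In case (a), $L$ converges in law under $Q$ to
\begin{equation}
L_\infty=\prod_{k\ge1}\prod_{j=1}^{n_k}v_k^{-1/2}\exp\Big[\tfrac12\big(1-v_k^{-1}\big)x_{kj}^2\Big],
\end{equation}
where the $x_{kj}$ are independent standard gaussians.}
\medskip

For the original ensemble, $\lambda=1$, the least number of samples that permits detection therefore lies between $\lceil q^{-1}\rceil$ and $\lceil q^{-2}\rceil$. It equals $\lceil q^{-2}\rceil$ when $q\le q_0$, and also when $q^2\ge\frac12$, where both bounds are $2$. For every $m\ge q_0^{-2}$ the transition occurs exactly at $b=\sqrt m/(\sqrt m-1)^2$.

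The location of the threshold is not a formal consequence of invariance. With noise and large $b$ it is false.

\medskip
\noindent{\bf Theorem 3.} {\it There are an absolute constant $C_*$ and numbers $q_1(m)<1$ such that detection is possible whenever $m\lambda\ge C_*$ and $q\ge q_1(m)$. Taking $\lambda=C_*/m$ with $m$ large, this includes arbitrarily small values of $\gamma$.}
\medskip

We turn to the proofs, in which $C$ and $c$ denote positive constants independent of $N$. Since $tq^n\le(tq)^n$ for $t\ge1$, Eq.~(\ref{g}) gives, for any $q$,
\begin{equation}\label{hag}
1\le\int\det(1-qA)^{-t}\,dU\le\prod_{j\ge1}\big(1-(tq)^j\big)^{-1},\qquad 1\le t<1/q .
\end{equation}
Let $\G$ be the set where $|\Tr U^n|\le\Lambda n^2$ for all $n\ge1$. Its complement has Haar measure $O(\Lambda^{-2})$, because $\int|\Tr U^n|^2dU\le n$. By (\ref{hag}) and H\"older's inequality, the probability of $\G$ under $g$ tends to one as $\Lambda\to\infty$, uniformly in $N$. On $\G$ the density $g$ is bounded and the eigenphases of $U$ become equidistributed. In particular the $j$th eigenphase is $2\pi j/N+o(1)$, uniformly in $j$.

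\medskip
{\it Detection in Theorem 1} comes from fluctuations of traces. For $w=i_1\cdots i_k$ let $\xi_w$ be the polynomial $\Tr H_{i_1}\cdots H_{i_k}$, Wick ordered with respect to $Q$. We claim that under $P$ the $\xi_w$ converge jointly to centered gaussians with
\begin{equation}\label{clt}
\E\,\xi_w\overline{\xi_{w'}}=v_{|w|}\times\#\{\text{rotations taking $w$ to $w'$}\}.
\end{equation}
Complex conjugation reverses the word, so this fixes all covariances. Setting $\lambda=0$ in the argument gives the same statement under $Q$ with $v_k$ replaced by $1$, a form of the known GUE result$^{[10]}$.

Fix $U\in\G$ and work in its eigenbasis. The entry $(j,l)$ of $H_i$ has variance $\sigma_{jl}/N$, where $\sigma_{jl}=1+\lambda\sum_{n\ne0}q^{|n|}e^{in(\theta_j-\theta_l)}$ is bounded. Suppose first that the traces are Wick ordered with respect to $\Gamma$. A joint moment is then a sum over ribbon graphs in which no edge joins a vertex to itself. A graph with $E$ edges and $F$ faces contributes $O(N^{F-E})$. There are $2E$ corners and each face has at least two, so $F\le E$. By Euler's formula, equality holds only if every component is planar with two vertices. Such a component with $k$ edges has weight $\Tr(\sigma/N)^k$, which tends to $1+\sum_{n\ne0}(\lambda q^{|n|})^k=v_k$. These are the gaussian moments with covariance (\ref{clt}).

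Changing the Wick ordering from $\Gamma$ to $1$ adds terms in which $r\ge1$ pairs of letters are contracted with $K$ and the rest is ordered with $\Gamma$. Expand each $K$ in powers $A^n$, $n\ne0$. A term is $N^{-r}$ times a product of traces, one for each face of a graph with one vertex, $r$ edges and $2r$ corners. The ordered product of the traces which still contain some $H_i$ is $O(1)$ in $L^2$, by the count just made. Any other face gives at most $\Lambda n^2$ if it has one corner, and at most $N$ if it has more. There are at most $r-1$ faces of the last kind: $r$ of them would use all the corners and give the odd Euler characteristic $1-r+r$. The sums over $n$ converge, so the correction is $O(1/N)$ in $L^2$. Letting $\Lambda\to\infty$ proves the claim.

Thus there are real linear combinations $x_{kj}$, $1\le j\le n_k$, of the $\xi_w$ with $|w|=k$ which become independent gaussians, of variance $1$ under $Q$ and $v_k$ under $P$. By Kakutani's theorem the two limiting product measures are singular if $\sum_kn_k(v_k-1)^2=\infty$. Otherwise they are equivalent, with density $L_\infty>0$. Since $m^k/k\le n_k\le m^k$, the series diverges exactly when $\gamma\ge1$. Total variation distance is lower semicontinuous under weak convergence, so detection is then possible.

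\medskip
{\it Recovery in Theorem 1} rests on the representation
\begin{equation}\label{rep}
H_i=\sqrt{\lambda(1-q^2)}\sum_{j\ge0}q^jU^jG_iU^{-j}+\sqrt{1-\lambda}\,G_i',
\end{equation}
with independent GUE matrices $G_i,G_i'$. Take one more GUE matrix $G_0$, having the same ordered eigenvectors as $U$. If $f_0$ is the distribution function of the semicircle law, equidistribution gives $\|U-e^{2\pi if_0(G_0)}\|\to0$ in probability. Hence $U$ and the $H_i$ are approximated in operator norm, to any fixed accuracy and with probability tending to one, by fixed polynomials in $2m+1$ independent GUE matrices.

By Voiculescu's asymptotic freeness theorem$^{[11]}$, normalized traces converge in probability to the trace $\tau$ of the same expressions in $u,h_1,\dots,h_m$. Here $h_i$ is given by (\ref{rep}) with free semicircular variables and a Haar unitary $u$ free from them. Conjugates of these variables by distinct powers of $u$ are free. So the $h_i$ and $uh_iu^*$ are jointly semicircular, with $\tau(h_ih_j)=\delta_{ij}$ and $\tau(h_i\,uh_ju^*)=s\delta_{ij}$. The free Wick formula gives
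\[
\tau\big(W_{w'}\,uW_w^*u^*\big)=s^{|w|}\delta_{ww'} .
\]
For $|w|=|w'|=k$, the product $W_{w'}^*W_w$ is a sum of Chebyshev polynomials, one of degree $2(k-j)$ for each $j\ge0$ such that $w$ and $w'$ share their first $j$ letters. There are $m^{j+2(k-j)}$ such pairs. Therefore
\begin{equation}
\tr U^\dagger T(U)\to(ms)^k,\qquad \|T(U)\|_2^2\to(ms)^{2k}\sum_{j=0}^k\gamma^{-j}.
\end{equation}
Since $\tr U^\dagger T(U)\le\epsilon(ms)^k+\|\Pi U\|_2\|T(U)\|_2$, the bound (\ref{overlap}) follows.

It remains to bound the rank. As a matrix, $T=\sum W_w\otimes\overline{W_w}$. Its free counterpart is $T_\infty=\sum W_w(h)\otimes\overline{W_w(h)}$, whose norm is estimated as in Haagerup's inequality$^{[12]}$. Realize $h_i=a_i+a_i^*$ with free creation operators, $a_i^*a_j=\delta_{ij}$. Then
\[
W_w(h)=\sum_{j=0}^ka_{i_1}\cdots a_{i_j}a^*_{i_{j+1}}\cdots a^*_{i_k}.
\]
So $T_\infty$ is a sum of $(k+1)^2$ products of $k$ factors. Each factor is $\sum a_i\otimes a_i$, $\sum a_i\otimes a_i^*$ or an adjoint of these, and has norm at most $\sqrt m$. Thus $\|T_\infty\|\le(k+1)^2m^{k/2}<\epsilon(ms)^k$.

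Replace the $H_i$ by self-adjoint polynomial approximations. The resulting operators $\tilde T$ and $\tilde T_\infty$ are as close in norm to $T$ and $T_\infty$ as we wish. By Weyl's inequality it suffices to show that, for $\delta>0$, the number of eigenvalues of $\tilde T$ above $\|\tilde T_\infty\|+\delta$ is bounded in probability. We use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel$^{[13]}$.

Let $\|G\|$ be the largest norm of the GUE matrices. Choose $d$ and $B>\|\tilde T_\infty\|+\delta$ so that $\tilde T$ has degree at most $d$ and $\|\tilde T\|\le B\max(1,\|G\|/3)^d$. Let $t_n$, $n\ge1$, be the Chebyshev polynomials of the first kind. The genus expansion shows that $\E N^{-2}\Sp t_n(\tilde T/B)=p_n(1/N)$, where $p_n$ is an even polynomial of degree at most $D=dn+2$ and $p_n(0)=(\tau\otimes\tau)\,t_n(\tilde T_\infty/B)$. We have $|t_n(x)|\le(2|x|)^n$ for $|x|\ge1$, and $\|G\|>3+y$ has probability at most $Ce^{-cN(1+y)^2}$ for $y\ge0$. So the event $\|G\|>3$ contributes at most $Ce^{-cN}$ when $n\le cN$.

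Consequently $|p_n(1/N)|\le C$ for all $N\ge N_n$, where $N_n\ge4D^2$ is an integer of order $n^2$. These points $1/N$ are $N_n^{-2}$-dense in $[0,1/N_n]$. On this interval Markov's inequality reads $\sup|p'|\le2D^2N_n\sup|p|$ for polynomials of degree at most $D$. It gives first $\sup|p_n|\le2C$, and then $\sup|p_n''|\le Cn^8$. Since $p_n'(0)=0$,
\begin{equation}\label{poly}
\Big|\E\big[1_{\|G\|\le3}\,N^{-2}\Sp t_n(\tilde T/B)\big]-p_n(0)\Big|\le C(n+1)^8N^{-2}.
\end{equation}
This also holds for $N<N_n$, the left side being at most $2$, and for $n=0$. Take a smooth $f\ge0$ which vanishes on the spectrum of $\tilde T_\infty/B$ and equals one above $(\|\tilde T_\infty\|+\delta)/B$. Its Chebyshev coefficients decay faster than any power. Summing (\ref{poly}) against them gives $\E[1_{\|G\|\le3}\Sp f(\tilde T/B)]\le C$. This proves Theorem 1.

\medskip
{\it Case (b) of Theorem 2} corresponds to the range below the Hagedorn temperature of $m$ gauged matrix oscillators$^{[14]}$. Adding noise preserves $Q$ and cannot help the observer, so we may take $\lambda=1$. Let $\ell_U$ be the density, relative to $Q$, of the samples at fixed $U$. Mehler's formula gives
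\begin{equation}
\ell_U=\det(1-qA)^m\,\Phi(U),\qquad \Phi(U)=\sum_{d\ge0}q^d\,\psi_d\cdot\pi_d(U)\psi_d .
\end{equation}
Here $\psi_d$ is the vector of orthonormal Hermite polynomials of degree $d$ evaluated at the data, and $\pi_d$ is the orthogonal representation of $U(N)$ on these polynomials.

Replace $g$ by $g_*=z^{-1}\det(1-qA)^{-m}$, with $z$ the normalization. By (\ref{g}) and (\ref{hag}), both densities are bounded below, and bounded in $L^p(dU)$ for some $p>1$. The two joint laws of $U$ and the data are thus mutually contiguous, and it suffices to treat $g_*$. The likelihood ratio becomes
\[
z^{-1}\int\Phi\,dU=z^{-1}\sum_\psi q^{\deg\psi}\psi^2\ \ge\ z^{-1},
\]
where $\psi$ runs over an orthonormal basis of invariant Hermite polynomials. By (\ref{hag}), $\sum_\psi x^{\deg\psi}=\int\det(1-xA)^{-m}dU$ is bounded for fixed $x\in(q,1/m)$. So the terms of high degree are uniformly small in $L^1(Q)$. The others are bounded in $L^2(Q)$, by the hypercontractive estimate $\E_Q\psi^4\le9^{\deg\psi}$. The ratio is therefore uniformly integrable and bounded below, which gives mutual contiguity.

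For $n\ge1$ the operator $O=\int\Phi(U)\,U^{\otimes n}\otimes\bar U^{\otimes n}dU$ is positive, because the Haar average of a unitary representation is a projection. Also $\Tr YU^n=\Tr Y_nU^{\otimes n}$, where $Y_n$ is $Y\otimes1\otimes\cdots\otimes1$ times a cyclic permutation, and $\|Y_n\|\le\sqrt N$. Hence
\[
\int\Phi\,|\Tr YU^n|^2dU\le N\Tr O=N\int\Phi\,|\Tr U|^{2n}dU .
\]
Average over $Q$. The moments of $\Tr U$ under $g_*$ are bounded, by H\"older's inequality, so $\E|\tr YU^n|^2=O(1/N)$. Negative $n$ follow by conjugation. This settles case (b).

\medskip
{\it Case (a) of Theorem 2} requires two estimates on Haar integrals. The first concerns the one-link integral of Br\'ezin and Gross$^{[15]}$: for every complex matrix $J$,
\begin{equation}\label{link}
\int e^{2\operatorname{Re}\Tr JU}\,dU\le e^{\tr JJ^\dagger}.
\end{equation}
Let $y=(y_1,\dots,y_N)$ be the eigenvalues of $JJ^\dagger$, which we may take positive and distinct. For a Young diagram $\mu$ let $d_\mu$ count its standard tableaux. Let $\chi_\mu$ be its Schur function at $y$ divided by the value at $(1,\dots,1)$, with $\chi_\mu=0$ if $\mu$ has more than $N$ rows. By the character expansion the integral is $\sum_ne_n/n!$, with $e_n=\sum_{|\mu|=n}d_\mu^2\chi_\mu/n!$.

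If $\nu$ is obtained from $\mu$ by adding a box of content $c_\nu$ (column minus row), put $p_{\mu\nu}=d_\nu/((n+1)d_\mu)$. Pieri's rule and the hook-content formula give
\begin{equation}\label{pieri}
(\tr JJ^\dagger)\,\chi_\mu=\sum_\nu p_{\mu\nu}\,(1+c_\nu/N)\,\chi_\nu .
\end{equation}
Taking $J=1$ for all large $N$ shows that $\sum_\nu p_{\mu\nu}=1$ and $\sum_\nu p_{\mu\nu}c_\nu=0$.

Now $\chi_\nu$ increases with $c_\nu$, by a theorem of Sra$^{[16]}$. The reason is that, up to a positive factor depending only on $y$, $\chi_\nu$ is the Itzykson--Zuber integral with eigenvalues $\log y_j$ and $\nu_j+N-j$. This is a convex symmetric function of the second set, so it increases when the added box moves to a higher row. Chebyshev's association inequality then gives $\sum_\nu p_{\mu\nu}c_\nu\chi_\nu\ge0$. Drop this term from (\ref{pieri}), multiply by $d_\mu^2/n!$ and sum over $\mu$, using $d_\nu=\sum_{\mu\subset\nu}d_\mu$. The result is $e_{n+1}\le(\tr JJ^\dagger)e_n$, which proves (\ref{link}).

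The second estimate concerns two independent Haar unitaries $U,U'$, with average $\E_0$. We use $\omega$ for reduced words in $U^{\pm1},U'^{\pm1}$. There are $4\cdot3^{n-1}$ of length $n$. Define
\begin{equation}
Z=(\Tr UU',\,\Tr UU'^{-1})\in\mathbb C^2,\qquad R=\sum_{|\omega|\ge3}4^{-|\omega|}|\Tr\omega|^2,
\end{equation}
the sum being over cyclically reduced words. We shall show that there is an absolute constant $\varepsilon>0$ such that, for every $0<t<1$ and every $\Lambda$,
\begin{equation}\label{key}
\limsup_{N\to\infty}\ \E_0\Big[1_{U'\in\G}\exp t\Big(|Z|^2-\frac{|Z|^4}{64N^2}+\varepsilon R\Big)\Big]<\infty .
\end{equation}
It is essential that $\varepsilon$ does not depend on $t$, since this is what makes the threshold exact.

For $\zeta\in\mathbb C^2$ put $F=2\operatorname{Re}(\bar\zeta_1Z_1+\bar\zeta_2Z_2)$. Inequality (\ref{link}) with $J=\bar\zeta_1U'+\bar\zeta_2U'^{-1}$ gives
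\begin{equation}\label{F}
\int e^F dU\le\exp\big[|\zeta|^2\big(1+|\Tr U'^2|/N\big)\big].
\end{equation}
Since $e^{t|Z|^2}=(\pi t)^{-2}\int e^{F-|\zeta|^2/t}d^4\zeta$, it follows that
\begin{equation}\label{I}
\limsup_{N\to\infty}\E_0\big[1_{U'\in\G}\,e^{t|Z|^2}\big]\le(1-t)^{-2}.
\end{equation}
Next, $|\zeta|^2|\Tr U'^2|/N\le\frac18|\Tr U'^2|^2+2|\zeta|^4/N^2$. So (\ref{F}), with (\ref{hag}) applied to $\det(1-A/2)^{-1}$, also gives
\begin{equation}\label{F2}
\E_0\,e^F\le C\exp\big(|\zeta|^2+2|\zeta|^4/N^2\big).
\end{equation}

To bring in $R$, suppose that $|\zeta|\le N/24$, and let $\langle\cdot\rangle$ be the normalized average over $SU(N)^2$ with weight $e^F$. We combine concentration with loop equations, as in Ref.~[17]. The constants up to Eq.~(\ref{FR}) are absolute.

In the Hilbert--Schmidt metric the Ricci curvature of $SU(N)^2$ is $N/2$, and the Hessian of $F$ is at most $4\sqrt2|\zeta|\le N/4$. By the Bakry--\'Emery criterion$^{[11]}$, a real function with Lipschitz constant $l$ deviates from its mean by more than $x$ with probability at most $2e^{-Nx^2/8l^2}$. The function $\Tr\omega$ has Lipschitz constant $|\omega|\sqrt N$, so
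\begin{equation}\label{conc}
\big\langle\exp\big(c\,|\Tr\omega-\langle\Tr\omega\rangle|^2/|\omega|^2\big)\big\rangle\le2 .
\end{equation}

We now estimate the means. Let $\omega$ be cyclically reduced of length $n\ge1$. After rotating and possibly inverting it, we may suppose that it begins with $U$ or $U'$, say $U$. Let $X_a$ be a basis of the traceless hermitian matrices with $\Tr X_aX_{a'}=\delta_{aa'}$, and $\partial_a$ the derivative along $U\to e^{i\theta X_a}U$. Invariance of the Haar measure gives $\sum_a\langle\partial_a\Tr X_a\omega+(\Tr X_a\omega)\,\partial_aF\rangle=0$. Using $\sum_aX_aMX_a=\Tr M-M/N$ and $\sum_aX_a\Tr X_aM=M-\tr M$, this becomes
\begin{equation}\label{loop}
\langle\tr\omega\rangle=\sum_{\omega=\omega_1\omega_2}\pm\langle\tr\omega_1\tr\omega_2\rangle
+\sum_{j=1}^4\frac{c_j}{N}\big\langle\tr\omega\beta_j-\tr\omega\,\tr\beta_j\big\rangle+O(n/N^2).
\end{equation}
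The $\beta_j$ are reduced words of length two and $|c_j|\le|\zeta|$. The first sum has one term for each further occurrence of $U^{\pm1}$, the cut being made before $U$ or after $U^{-1}$. Both pieces are nonempty, because $\omega$ does not end in $U^{-1}$.

Put $\eta=(1+|\zeta|)/N$. Let $\delta_n$ be the largest value of $\langle|\tr\omega|^2\rangle^{1/2}$ over nonempty reduced words of length at most $n$, with $\delta_0=0$. Bound the longer piece in (\ref{loop}) by one, and use (\ref{conc}) for the variance. This gives $\delta_n\le n\delta_{\lfloor n/2\rfloor}+Cn\eta$, and hence
\begin{equation}\label{apriori}
\delta_n\le Ce^{C\log^2n}\,\eta .
\end{equation}
If $n\ge3$, no product $\omega\beta_j$ reduces to the empty word. A second use of (\ref{loop}) then gains a factor $\eta$:
\[
|\langle\tr\omega\rangle|\le n\delta_n^2+8\eta\,\delta_{n+2}+Cn/N^2\le Ce^{C\log^2n}\,\eta^2 .
\]
Thus the loops in $R$ respond to $\zeta$ only at second order, and
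\[
\sum_{|\omega|\ge3}4^{-|\omega|}|\langle\Tr\omega\rangle|^2\le C(1+|\zeta|^4/N^2).
\]
The fluctuating parts are controlled by (\ref{conc}) and Jensen's inequality, with weights proportional to $|\omega|^24^{-|\omega|}$. We obtain $\langle e^{\varepsilon_0R}\rangle\le Ce^{C|\zeta|^4/N^2}$ for an absolute $\varepsilon_0>0$.

A Haar unitary is a Haar element of $SU(N)$ times an independent phase. The phases leave $R$ unchanged, and in $F$ they only rotate $\zeta_1$ and $\zeta_2$. Conditioning on them and using (\ref{F2}), we get
\begin{equation}\label{FR}
\E_0\,e^{F+\varepsilon_0R}\le C\exp\big(|\zeta|^2+C_0|\zeta|^4/N^2\big).
\end{equation}
After enlarging $C_0\ge1$ this holds for all $\zeta$, because $F+\varepsilon_0R\le3N|\zeta|+CN^2$. Multiply (\ref{FR}) by $\exp(-|\zeta|^2/t-C_0|\zeta|^4/N^2)$ and integrate over $\zeta$. On the left keep only the ball $|\zeta-tZ|\le1$, where $|\zeta|^4\le8|Z|^4+8$. This yields
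\begin{equation}\label{II}
\sup_N\ \E_0\exp\big(t|Z|^2-8C_0|Z|^4/N^2+\varepsilon_0R\big)<\infty,\qquad 0<t<1 .
\end{equation}
Finally apply H\"older's inequality, with weight $\vartheta=1/(1024C_0)$ on (\ref{II}) and $1-\vartheta$ on (\ref{I}). This proves (\ref{key}) with $\varepsilon=\vartheta\varepsilon_0$ for $\frac12\le t<1$. Smaller $t$ follow from $x^t\le1+x^{1/2}$.

We can now bound the second moment. Set $q_0=\min(1/7,\varepsilon/64)$ and assume (a). Primes denote quantities built from $U'$. Then $\|K\|,\|K'\|\le1/3$, and the measure $\ell_U\ell_{U'}\,dQ$ is $e^S$ times the law of $m$ independent gaussians with covariance
\begin{equation}\label{Sigma}
\Sigma=(\Gamma^{-1}+\Gamma'^{-1}-1)^{-1}=\Gamma'(1-KK')^{-1}\Gamma,\qquad\|\Sigma\|\le2 .
\end{equation}
The induced action is
\begin{equation}\label{S}
S=-\frac m2\log\det(1-KK')=\frac m2\sum_{r\ge1}\frac{\lambda^{2r}}{r}\sum_\omega q^{|\omega|}|\Tr\omega|^2 ,
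\end{equation}
where $\omega=U^{i_1}U'^{j_1}\cdots U^{i_r}U'^{j_r}$ with nonzero exponents. The four words of length two contribute $\gamma|Z|^2$. For the others $q^{|\omega|-2}\le64q\,4^{-|\omega|}$. Therefore
\begin{equation}\label{Sbound}
S\le\gamma\,(|Z|^2+\varepsilon R).
\end{equation}

The negative quartic term in (\ref{key}) is supplied by a truncation, an idea taken from the noise conditioning of Perry, Wein and Bandeira$^{[18]}$. Let $\Theta=\sum_i(H_i,AH_i)$, and let $\Omega$ be the event that $U\in\G$ and $\Theta\le msN^2+\Lambda N$. Given $U\in\G$, the variable $\Theta$ has mean $m\Sp A\Gamma=msN^2+O(\Lambda^2)$ and variance $O(N^2)$. Hence $\kappa_\Lambda=\limsup_N{\rm Prob}(\Omega^c)$ tends to zero as $\Lambda\to\infty$.

Under the covariance (\ref{Sigma}) the mean of $\Theta$ is larger. Indeed, $\Sigma$ is a series in words in $A,A'$ with nonnegative coefficients, and each word has $\Sp=|\Tr\omega|^2\ge0$. Keeping only the terms $sA^{-1}$ and $sA'^{\pm1}$ gives
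\[
m\Sp A\Sigma\ge ms(N^2+|Z|^2).
\]
Moreover $\Theta$ is a sum of $mN^2$ squares of independent standard gaussians, with coefficients of modulus at most $2$. Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, the probability of $\Omega$ under this covariance is at most
\[
\exp\big[-y(ms|Z|^2-\Lambda N)+8y^2mN^2\big],\qquad 0\le y\le\tfrac18 .
\]
Use $y\Lambda N\le8y^2N^2+\Lambda^2$ and take $y=s|Z|^2/32N^2$. The bound becomes $\exp(\Lambda^2-\gamma|Z|^4/64N^2)$.

Define $\tilde L=\int g\,\ell_U1_\Omega\,dU$. Then $\E_Q\tilde L^2=\E_0\Psi$, where $\Psi=gg'\,\E_Q[\ell_U\ell_{U'}1_\Omega1_{\Omega'}]$. By (\ref{Sbound}) and the last estimate,
\begin{equation}\label{Psi}
\Psi\le gg'e^S,\qquad
\Psi\le C_\Lambda1_{U'\in\G}\exp\gamma\Big(|Z|^2-\frac{|Z|^4}{64N^2}+\varepsilon R\Big).
\end{equation}
The second bound, together with (\ref{key}) for some $t\in(\gamma,1)$, shows that $\Psi$ is uniformly integrable.

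The first bound determines the limit. We use the theorem of R\u{a}dulescu and of Mingo, \'Sniady and Speicher$^{[19]}$. It states that the traces of nonempty cyclically reduced words in $U,U'$, one from each class under rotation and inversion, converge jointly to independent circular complex gaussians. The variance of $\Tr\omega$ is the number $d(\omega)$ of rotations fixing $\omega$. By (\ref{apriori}) at $\zeta=0$, the tails of the series (\ref{g}) and (\ref{S}) are uniformly small in mean, so $gg'e^S$ converges in law. In the limit its three factors are independent, and the first two have mean one.

A rotation class $[\omega]$ occurs $r/d(\omega)$ times in (\ref{S}). Together with its inverse it thus contributes a factor $(1-mc_\omega)^{-1}$ to the limiting mean, where $c_\omega=\lambda^{2r}q^{|\omega|}$. These classes are the necklaces whose beads are the pairs of exponents $(i,j)$. P\'olya's formula for necklaces gives
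\[
\sum_{[\omega]}c_\omega^{\,l}=-\sum_{d\ge1}\frac{\phi(d)}{d}\log\big[1-(v_{ld}-1)^2\big].
\]
Multiply by $m^l/2l$, sum over $l\ge1$, and collect the terms with $ld=k$. With uniform integrability we conclude that
\begin{equation}\label{second}
\limsup_{N\to\infty}\E_Q\tilde L^2\le\prod_{[\omega]}(1-mc_\omega)^{-1/2}
=\prod_{k\ge1}\big[1-(v_k-1)^2\big]^{-n_k/2}=\E L_\infty^2<\infty .
\end{equation}
The loops in $U,U'$ and the traces of the samples give the same product.

The rest is the small subgraph conditioning argument$^{[20]}$. Let $f$ be a bounded continuous function of finitely many $x_{kj}$. By (\ref{clt}), $\E_Q[Lf]\to\E[L_\infty f]$. Also $\tilde L\le L$ and $\E_Q(L-\tilde L)={\rm Prob}(\Omega^c)$. So (\ref{second}) gives
\[
\limsup_{N\to\infty}\E_Q(\tilde L-f)^2\le\E(L_\infty-f)^2+2\kappa_\Lambda\sup|f| .
\]
Letting $\Lambda\to\infty$, we find $\limsup\E_Q|L-f|\le[\E(L_\infty-f)^2]^{1/2}$. The right side can be made arbitrarily small. Hence $L$ is uniformly integrable and converges in law to $L_\infty>0$, which gives mutual contiguity.

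To exclude recovery, let $\rho$ be the conditional mean, given the data, of the projection on the unit vector $U^{-n}$. Then
\[
\E|\tr YU^n|^2\le\E\|\rho\|\le(\E\Sp\rho^2)^{1/2}=\big(\E|\tr U^nU'^{-n}|^2\big)^{1/2},
\]
where now $U,U'$ are two independent draws from the conditional law. Their joint density with the data is $gg'\ell_U\ell_{U'}/L$. The event $\mathcal B=\{|\tr U^nU'^{-n}|>\delta\}$ therefore has probability at most
\[
P(L<\delta)+2\,{\rm Prob}(\Omega^c)+\delta^{-1}\E_0[\Psi1_{\mathcal B}].
\]
The first term is at most $\delta$. The last tends to zero, because $\Psi$ is uniformly integrable and the Haar measure of $\mathcal B$ vanishes by (\ref{apriori}). Let $N\to\infty$, then $\Lambda\to\infty$, then $\delta\to0$. Theorem 2 is proved.

\medskip
{\it Theorem 3} uses a search over all bases. Divide $1,\dots,N$ into $m$ consecutive blocks whose sizes differ by at most one. Let $\mathcal M$ be the supremum of $\sum_i(H_i,VB_iV^\dagger)$ over unitary $V$ and block diagonal hermitian $B_i$ with $\sum_i(B_i,B_i)\le1$. For $N\ge m$ the tuples $(B_i)$ form a ball of dimension at most $2N^2$. Covering $V$ in operator norm, we see that the tuples $(VB_iV^\dagger)$ are covered by $(C/\delta)^{4N^2}$ balls of radius $\delta\le1$. Dudley's entropy bound and gaussian concentration$^{[21]}$ give $\mathcal M\le C_1N$ with $Q$-probability tending to one, where $C_1$ is absolute.

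Under $P$, take for $V$ the ordered eigenbasis of $U$. Then $\mathcal M^2$ is at least the total squared norm of the diagonal blocks of the $H_i$ in this basis. By the law of large numbers and equidistribution, this squared norm divided by $N^2$ converges in probability to a limit which is at least
\[
\lambda m^2\int_0^{1/m}\!\!\int_0^{1/m}\frac{1-q^2}{|1-qe^{2\pi i(x-x')}|^2}\,dx\,dx' .
\]
The double integral tends to $1/m$ as $q\to1$, so it exceeds $1/2m$ for $q\ge q_1(m)$. Theorem 3 follows with $C_*=4C_1^2$.

\medskip
The original ensemble is not settled at every coupling. We have not computed $q_0$, and for $\lambda=1$ the range $q>q_0$, $q^{-1}\le m<q^{-2}$ remains open. We conjecture that contiguity holds there too. The argument above cannot reach all of this range, since the series (\ref{S}) diverges at $U=U'=1$ once $q\ge1/3$. Theorem 3 shows that a proof must use more about the covariance than its leading coefficient $s$.

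To summarize, at fixed $b$ a single MNS matrix is contiguous to the GUE and has no macroscopic information on any fixed power of $U$. Samples sharing one $U$ betray the preference once $mq^2\ge1$, and a spectral method finds part of $U$ once $mq^2>1$. For sufficiently small $b$ no method does either when $mq^2<1$. In that regime the symmetry breaking suggested in Ref.~[1] becomes a sharp transition in the number of replicas.

\bigskip
\noindent{\bf References}
\begin{enumerate}
\item M. Moshe, H. Neuberger, B. Shapiro, Phys.\ Rev.\ Lett.\ {\bf 73}, 1497 (1994).
\item K. Johansson, Probab.\ Theory Relat.\ Fields {\bf 138}, 75 (2007).\\
K. Johansson, G. Lambert, Ann.\ Probab.\ {\bf 46}, 1201 (2018).\\
K. Liechty, D. Wang, arXiv:1706.06653.
\item C.M. Canali, V.E. Kravtsov, Phys.\ Rev.\ {\bf E51}, R5185 (1995).\\
F. Franchini, arXiv:1412.6523.\\
S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler, L. Vidmar, arXiv:2506.11675.
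\item S.F. Edwards, P.W. Anderson, J.\ Phys.\ {\bf F5}, 965 (1975).
\item H. Kesten, B.P. Stigum, Ann.\ Math.\ Statist.\ {\bf 37}, 1463 (1966).\\
E. Mossel, J. Neeman, A. Sly, Probab.\ Theory Relat.\ Fields {\bf 162}, 431 (2015).\\
L. Massouli\'e, Proc.\ 46th ACM Symposium on Theory of Computing, 694 (2014). The operator $T$ is an analogue of the path counting matrix used there.
\item J. Barbier, N. Macris, arXiv:2109.06610.
\item T. Maehara, K. Murota, SIAM J.\ Matrix Anal.\ Appl.\ {\bf 32}, 605 (2011).\\
Y. Cai, P. Li, arXiv:2011.01111.
\item V.A. Kazakov, A.A. Migdal, Nucl.\ Phys.\ {\bf B397}, 214 (1993), for the model.\\
S. Matsuura, K. Ohta, arXiv:2204.06424, for its evaluation on graphs.
\item M. Gaudin, Nucl.\ Phys.\ {\bf 85}, 545 (1966).
\item J.A. Mingo, R. Speicher, J.\ Funct.\ Anal.\ {\bf 235}, 226 (2006).
\item G.W. Anderson, A. Guionnet, O. Zeitouni, ``An Introduction to Random Matrices'' (Cambridge University Press, 2010), Sections 4.4 and 5.4.
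\item U. Haagerup, Invent.\ Math.\ {\bf 50}, 279 (1979).
\item C.-F. Chen, J. Garza-Vargas, J.A. Tropp, R. van Handel, arXiv:2405.16026.\\
C.-F. Chen, J. Garza-Vargas, R. van Handel, arXiv:2412.00593.
\item B. Sundborg, Nucl.\ Phys.\ {\bf B573}, 349 (2000).\\
O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas, M. Van Raamsdonk, Adv.\ Theor.\ Math.\ Phys.\ {\bf 8}, 603 (2004).
\item E. Br\'ezin, D.J. Gross, Phys.\ Lett.\ {\bf 97B}, 120 (1980).
\item S. Sra, European J.\ Combin.\ {\bf 51}, 492 (2016).\\
A related monotonicity is proved by R. O'Donnell, J. Wright, arXiv:1508.01907.
\item A. Guionnet, J. Novak, J.\ Funct.\ Anal.\ {\bf 268}, 2851 (2015).
\item A. Perry, A.S. Wein, A.S. Bandeira, Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.\ {\bf 56}, 230 (2020).
\item J.A. Mingo, P. \'Sniady, R. Speicher, Adv.\ Math.\ {\bf 209}, 212 (2007), arXiv:math/0405258, and the independent work of F. R\u{a}dulescu cited there.
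\item R.W. Robinson, N.C. Wormald, Random Struct.\ Alg.\ {\bf 5}, 363 (1994).\\
S. Janson, Combin.\ Probab.\ Comput.\ {\bf 4}, 369 (1995).
\item R. Vershynin, ``High-Dimensional Probability'' (Cambridge University Press, 2018), Chapters 5 and 8.
\end{enumerate}
\end{document}
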